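# THE CONNECTIVITY COST OF CHANGING COORDINATES IN LINEAR WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model with $k$ generic linear actions on $m$ state units needs order $m^2$ connections per step when all actions share one basis. We ask how much of this cost remains when the model keeps $N$ invertible bases of the state space and moves between them by an arbitrary rule. For generic symmetric or generic real families, exact updates and uniformly random actions, we prove that the optimum is $\Theta(m+m^2/(1+\log_k N))$ connections per step, with absolute constants. Polynomially many bases therefore save only a logarithmic factor, and linear connectivity takes exponentially many. When $1\ll\log N\ll m$, a stationary ergodic action sequence of entropy rate $h>0$ costs $\Theta(hm^2/\log N)$. For uniform actions in this range, the leading constant tends to $1$ as $k\to\infty$, and to $1/2$ if future actions are known. If the actions are symmetric and the bases must be orthonormal, the cost under uniform actions stays quadratic for every $N$.

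## 1 INTRODUCTION

A linear world model splits its state into $m$ units and applies one of $k$ matrices at each step. How many pairs of units an update connects depends on the basis in which the state is stored. Anonymous (2027, Theorem 1) proved that a generic symmetric family needs exactly $(k-1)m^2+m$ connections, summed over the actions, in its best shared orthonormal basis.

Appendix D of that paper examines one possible escape. The state is stored in the eigenbasis of the current action, and each change of action then costs $m^2$ connections. That calculation evaluates a single scheme with $k$ bases. It does not decide whether a better scheme exists, for instance one whose basis depends on several recent actions or on a plan of future ones.

We determine the optimum over all such schemes up to an absolute constant. The quadratic order can be removed, but only at a logarithmic rate in the number of bases. Our contributions, all for generic families and exact updates, are the following.

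- Between any two bases, at most two action strings of a given length can be executed with fewer than $m^2/6-2m$ connections in total (Theorem 1).
- With $N$ bases and uniform actions, the optimal cost per step is $\Theta(m+m^2/(1+\log_kN))$ for all $m$ and $N$. A finite automaton attains this order at every step (Theorem 2).
- For $1\ll\log N\ll m$, the cost is governed by the entropy rate of the actions. For uniform actions our bounds on the leading constant meet as $k\to\infty$ (Theorem 3).
- For symmetric families and uniform actions, no number of orthonormal bases removes the quadratic order (Theorem 4).

## 2 BACKGROUND & MOTIVATION

The shared-basis lower bound compares the dimension of the family with the number of nonzero entries in all updates. Applied to an automaton with $N$ bases, this count spreads the same parameters over $kN$ updates and gives only order $m^2/N$. We count along short paths instead. Among the action strings of length about $\log_kN$, several must lead from one basis to the same other basis. The difficulty is to show that their products retain order $m^2$ parameters after both end bases are discounted, however long or structured the strings are.

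This is a question about word maps. Borel (1983) proved that a single nontrivial word map on a semisimple group is dominant, using induction through block subgroups. Breuillard et al. (2012, Problem 2) observed that dominance can fail for two words. The derivatives we use are those of Fox (1953), whose rank over the free skew field was studied by Jaikin-Zapirain (2024). We need a bound that is uniform in word length and holds for symmetric matrices, and we prove it directly. Passing from dimension to operation counts is standard (Bürgisser et al., 1997). Our selection of words resembles the spread argument of Alweiss et al. (2021).

The ideas behind the constructions are classical. Tabulating products is the Four Russians method (Arlazarov et al., 1970), and Lifshits et al. (2009) used it for matrix products indexed by a string. Tabulating only likely strings goes back to source coding (Tunstall, 1967). History-dependent coordinates appear in the stability theory of switched systems (Ahmadi et al., 2014) and in the QR method for Lyapunov exponents (Benettin et al., 1980). The main new content here is the converse: no choice of bases improves on tabulation by more than a constant factor. Cell-probe lower bounds for matrix–vector products (Clifford et al., 2015) concern queries to one stored matrix and do not address sequences of actions.

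## 3 SETUP

Let $k\ge2$ and $d=mr$. For a $d\times d$ matrix $M$, let $\mathrm{bnnz}(M)$ count its nonzero $r\times r$ blocks. We consider families $\mathcal A=(A_1,\dots,A_k)$ from two classes:

$$\mathcal C_d=\mathrm{Sym}_d(\mathbb R)\ \text{ with }\ \kappa=\tfrac12,\qquad\qquad \mathcal C_d=\mathbb R^{d\times d}\ \text{ with }\ \kappa=1 .$$

"Generic" means outside a null subset of $\mathcal C_d^k$. This subset will not depend on the bases, the rule or the action source. Generic actions are invertible. For a word $w=a_\ell\cdots a_1$, put $A_w=A_{a_\ell}\cdots A_{a_1}$, so the rightmost letter acts first.

An *atlas* is a finite set $\mathcal T\subset GL_d(\mathbb R)$. At time $t$ the state is stored as $z_t=T_t^{-1}x_t$ with $T_t\in\mathcal T$. The update and its cost are

$$z_t=M_tz_{t-1},\qquad M_t=T_t^{-1}A_{a_t}T_{t-1},\qquad \mathrm{bnnz}(M_t).\tag{1}$$

Every update is invertible and so costs at least $m$. As in Anonymous (2027), converting the stored state back to $x_t$ is not charged.

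The actions $(a_t)_{t\in\mathbb Z}$ form a stationary ergodic process with entropy rate $h$. Logarithms without a subscript have base 2. The *uniform source* is i.i.d. uniform on $[k]$ and has $h=\log k$. An *online* rule chooses $T_t$ as a function of $(a_s)_{s\le t}$. An *offline* rule may use the whole sequence. Define

$$C_N^{\rm on}(\mathcal A)=\inf_{|\mathcal T|\le N}\ \inf_{\text{online rules}}\ \limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E\,\mathrm{bnnz}(M_t),\tag{2}$$

and define $C_N^{\rm off}\le C_N^{\rm on}$ in the same way with offline rules. The atlas and the rule may depend on the family and the source.

## 4 OBSTRUCTION

We first limit the number of inexpensive action strings, then convert this limit into a cost per step.

### 4.1 CHEAP ACTION STRINGS

A *path* for $w=a_\ell\cdots a_1$ from $T$ to $T'$ is any sequence of invertible matrices $T=T_0,\dots,T_\ell=T'$. Its cost is the sum of the costs in (1). Call the path *cheap* if its cost is less than

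$$\theta=\frac{\kappa m^2-6m}{3}.$$

**Theorem 1** (Two cheap strings)**.** *Let $\mathcal A$ be generic in either class. For all $T,T'\in GL_d(\mathbb R)$ and all $\ell\ge1$, at most two words of length $\ell$ have a cheap path from $T$ to $T'$. Hence at most $2N^2$ words of length $\ell$ have a cheap path within an atlas of size $N$.*

*Proof sketch.* A path writes $A_w$ as $T'M_\ell\cdots M_1T^{-1}$. For any three distinct words of equal length, the triples $(PA_{w_i}R)_{i\le3}$ fill out at least $(2+\kappa)d^2-6d$ dimensions as $P$, $\mathcal A$ and $R$ vary. The two end bases supply only $2d^2$ of them, so the updates must supply the rest. Appendix A gives the full proof. □

The count $2N^2$ has the right order. The identities

$$A_{au}^{-1}A_aA_u=I,\qquad A_vA_aA_{va}^{-1}=I\tag{3}$$

show that $w=w''w'$ has a path from $A_{w'}^{-1}$ through $I$ to $A_{w''}$ in which every update is the identity. The atlas $\{A_u^{\pm1}:|u|\le s\}$ has $N\le4k^s$ elements. It executes all $k^{2s}\ge N^2/16$ words of length $2s$ at cost $2sm$, which is cheap whenever $2sm<\theta$.

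### 4.2 CONNECTIONS AGAINST THE NUMBER OF BASES

**Theorem 2** (Tradeoff)**.** *Let $\mathcal A$ be generic in either class and let the source be uniform. For all $k\ge2$ and $m,r,N\ge1$, with $\Lambda=1+\log_kN$,*

$$\frac1{73}\Big(m+\frac{m^2}{\Lambda}\Big)\le C_N^{\rm off}\le C_N^{\rm on}\le5\Big(m+\frac{m^2}{\Lambda}\Big).\tag{4}$$

*The upper bound is attained by an automaton with at most $N$ states, at every step of every action sequence.*

*Proof sketch.* By Theorem 1, at least half of the words of length about $2\log_kN$ have no cheap path. For the upper bound, the model records one stretch of actions while it applies the product of the previous stretch, a few rows at a time. See Appendices B.1 and C.1. □

For fixed $k$, a budget of $O(m)$ connections per step thus requires $N=2^{\Omega(m)}$. The construction shows that $N=k^{2m}$ bases suffice for $2m$ connections per step.

The lower bounds in Theorems 1–3 also cover nonlinear coordinates given by diffeomorphisms of $\mathbb R^d$ that fix the origin, where a connection is any dependence of one unit on another. Differentiating at the origin produces a linear atlas with no more connections.

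## 5 ENTROPY AND LOOKAHEAD

Bases need only be stored for action strings that are likely to occur. This suggests replacing $\log k$ by the entropy rate, and the next result shows that the replacement is optimal in order.

**Theorem 3** (Entropy law)**.** *Fix $k$, $r$ and a stationary ergodic source with $h>0$. Let $m,N\to\infty$ with $\log N=o(m)$. For generic families in either class, both $C=C_N^{\rm on}$ and $C=2C_N^{\rm off}$ satisfy*

$$(\gamma-o(1))\,\frac{hm^2}{\log N}\le C\le(1+o(1))\,\frac{hm^2}{\log N}\tag{5}$$

*with $\gamma=\kappa/3$. For the uniform source and any fixed integer $j\ge3$, one may also take*

$$\gamma=\Big(1-\frac2j\Big)\Big(1-\frac2{\sqrt k}-\log_k(4j)\Big).\tag{6}$$

*Proof sketch.* From a known starting basis at most $2N$ words are cheap, and from an unknown one at most $2N^2$. This accounts for the factor two between the online and offline lower bounds. To improve the constant, we select $j$ words whose products are nearly independent dense matrices. The upper bounds apply (3) to typical words. See Appendices B.2, B.3 and C.2. □

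Choosing $j$ near $\log k$ gives $\gamma=1-O(\log\log k/\log k)$ in both classes. In the limit of many uniform actions, the online cost is therefore $m^2/\log_kN$, and knowledge of the future halves it.

## 6 ORTHONORMAL BASES

The bases $A_u$ used above can be ill-conditioned. We now return to the reference model of Anonymous (2027), with symmetric actions and orthonormal bases. Write $C_N^{{\rm on},\perp}$ and $C_N^{{\rm off},\perp}$ for the optima over atlases contained in $O(d)$.

**Theorem 4** (Orthonormal atlases)**.** *Let $\mathcal A$ be a generic symmetric family and let the source be uniform. For every $N$,*

$$C_N^{{\rm on},\perp}\ge\Big(1-\frac1k\Big)\frac{m^2}2,\qquad C_N^{{\rm off},\perp}\ge\Big(1-\frac1k\Big)\frac{m^2}4 .$$

*For $N\ge k$,*

$$C_N^{{\rm on},\perp}\le\frac{m(m+1)}2+\frac{m^2}{2\lfloor\log_kN\rfloor}.$$

*Proof sketch.* If an update $M$ starts in the basis $Q$, then $M^\top M=Q^\top A_a^2Q$ whatever the next basis is. The updates leaving a single basis therefore already carry a quadratic number of parameters. Repeated QR factorization gives the upper bound. See Appendix D. □

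One shared orthonormal basis costs $(1-1/k)m^2+m/k$ per step. Online changes of orthonormal basis thus save asymptotically a factor of two when $k$, $m$ and $\log_kN$ are all large.

## 7 CONCLUSION

For generic linear actions, the quadratic cost of a shared basis decreases as the reciprocal of the logarithm of the number of available bases, until it reaches linear order. For symmetric actions this decrease requires bases that are not orthonormal.

Three questions remain open. We do not determine the leading constant in (5) for fixed $k$. Our bounds concern exact updates and give no dimension-free error for approximate ones. They also keep the stored state at dimension $d$, so they do not cover auxiliary units.

## A THE DIMENSION OF SEVERAL PRODUCTS

### A.1 FROM DIMENSION TO CONNECTIONS

Fix words $w_1,\dots,w_j$. For each $n$, consider the polynomial map

$$\Psi_n:\mathbb R^{n\times n}\times\mathcal C_n^k\times\mathbb R^{n\times n}\to(\mathbb R^{n\times n})^j,\qquad \Psi_n(P,X,R)=(PX_{w_i}R)_{i\le j}.$$

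Let $\delta_n$ be the largest rank of its differential.

**Lemma 1** (Parameter count)**.** *For generic $\mathcal A$, any factorization $A_{w_i}=UM_{i,s}\cdots M_{i,1}V$, $i\le j$, by $d\times d$ matrices satisfies*

$$r^2\sum_{i,t}\mathrm{bnnz}(M_{i,t})\ge\delta_d-2d^2 .$$

*Proof.* Fix $s$ and block supports of total size $B$ with $r^2B+2d^2<\delta_d$. Choose $\delta_d$ output coordinates of $\Psi_d$ whose differentials are independent at some point.

The same coordinates of $(UM_{i,s}\cdots M_{i,1}V)_i$ are polynomials in fewer than $\delta_d$ variables. They therefore satisfy a nonzero polynomial relation $F=0$. The chosen coordinates of $\Psi_d$ cover an open set, so $F\circ\Psi_d$ is not identically zero. Fix $P_0,R_0$ for which $X\mapsto F(\Psi_d(P_0,X,R_0))$ is a nonzero polynomial.

If $\mathcal A$ has a factorization with the given supports, so does $(P_0A_{w_i}R_0)_i$. Hence $\mathcal A$ is a zero of this polynomial and lies in a null set. There are countably many choices of $s$ and supports. □

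There are also countably many tuples of words, so one null set serves for all of them.

### A.2 ADDING COORDINATES

For invertible $P,R$, the differential of $\Psi_n$ has the same rank at $(P,X,R)$ as at $(I,X,I)$. Thus the rank at $(I,X,I)$ equals $\delta_n$ for all $X$ in a nonempty Zariski-open subset of $\mathcal C_n^k$. We use repeatedly that finitely many such subsets intersect.

For $\xi=(\xi_1,\dots,\xi_k)$, define

$$D_w(X)\xi=\sum_{w=pcq}X_p\,\xi_c ,$$

where the sum runs over the positions of $w$ and $c$ is the letter at that position. Directly from this definition,

$$D_{pv}=D_p+X_pD_v,\qquad D_w(X)\big((X_c-I)y\big)_{c}=(X_w-I)y .\tag{7}$$

For nonempty $w$, $D_w(0)\xi$ is the component of $\xi$ indexed by the leftmost letter of $w$.

Now differentiate $\Psi_{n+\sigma}$ at $(I,(X_c\oplus I_\sigma)_c,I)$. Perturbations of the upper-left blocks affect only the upper-left output blocks, where they give the differential of $\Psi_n$. Off-diagonal perturbations affect only the off-diagonal output blocks. Let $\xi_c$ and $\eta_c$ be the upper-right and lower-left perturbations of action $c$. The upper-right and lower-left blocks of output $i$ are

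$$\dot P_{12}+X_{w_i}\dot R_{12}+D_{w_i}(X)\xi,\qquad\quad \dot R_{21}+\dot P_{21}X_{w_i}+\big(D_{\bar w_i}(X^\top)\eta^\top\big)^\top .\tag{8}$$

Here $\bar w$ is the reversed word, and transposes of tuples are taken componentwise. In the symmetric class $\eta_c=\xi_c^\top$, while in the general class $\xi$ and $\eta$ are independent. Consequently:

$(\ast)$ If the linear map (8) has rank at least $g$ for some $X\in\mathcal C_n^k$, then $\delta_{n+\sigma}\ge\delta_n+g$.

Indeed, having rank at least $g$ is a Zariski-open condition, so we may also require that $X$ attain $\delta_n$.

### A.3 THREE WORDS

**Lemma 2** (Invertible differences)**.** *Let $u\ne v$ be words of equal length and let $n$ be even. There are invertible symmetric $n\times n$ matrices $X_1,\dots,X_k$ for which $X_u-X_v$ is invertible.*

*Proof.* By taking direct sums we may assume $n=2$. Choose unit vectors $f_1,\dots,f_k\in\mathbb R^2$, no two parallel or orthogonal, and unit vectors $g_c\perp f_c$. Put

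$$X_c=\lambda f_cf_c^\top+\lambda^{-1}g_cg_c^\top .$$

As $\lambda\to\infty$, we have $\lambda^{-1}X_c\to f_cf_c^\top$ and $\lambda^{-1}X_c^{-1}\to g_cg_c^\top$.

The matrix $G=X_u^{-1}X_v$ is conjugate to a cyclically reduced product of $s\ge1$ factors $X_c^{\pm1}$. Hence $\lambda^{-s}\operatorname{tr}G$ tends to a product of inner products of cyclically consecutive vectors from the list $f_c,g_c$. The only orthogonal pairs in this list are the pairs $\{f_c,g_c\}$, and cyclic reduction excludes them. So $|\operatorname{tr}G|\to\infty$. Since $\det G=1$, we get $\det(I-G)=2-\operatorname{tr}G\ne0$ for large $\lambda$. □

**Lemma 3** (Independent derivatives)**.** *Let $w_1,w_2,w_3$ be distinct words of equal length and let $n$ be even. For some $X\in\mathrm{Sym}_n(\mathbb R)^k$, the map*

$$(\pi,\xi)\mapsto\big(\pi+D_{w_i}(X)\xi\big)_{i\le3}$$

*from $(\mathbb R^n)^{k+1}$ to $(\mathbb R^n)^3$ is onto.*

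*Proof.* Label the words so that $w_2$ and $w_3$ have the longest common prefix among the three pairs. Write

$$w_1=pu,\quad w_2=pv,\qquad\qquad w_2=p'u',\quad w_3=p'v',$$

where $u,v$ have distinct leftmost letters $a,b$, and $u',v'$ have distinct leftmost letters $a',b'$. Then $|u'|\le|u|$. If $|u'|=|u|$, the three words have three different letters after $p$, so $\{a,b\}\ne\{a',b'\}$.

Take $X$ from Lemma 2 for the pair $u',v'$. We evaluate at $\tau X$ for small $\tau>0$. The variable $\pi$ reduces the claim to surjectivity of the two differences $D_{w_1}-D_{w_2}$ and $D_{w_2}-D_{w_3}$ taken together. By (7) and invertibility of the $X_c$, it suffices that

$$L_\tau\xi=\big((D_u-D_v)(\tau X)\xi,\ (D_{u'}-D_{v'})(\tau X)\xi\big)$$

be onto.

Suppose first that $\{a,b\}\ne\{a',b'\}$. Then $L_0\xi=(\xi_a-\xi_b,\ \xi_{a'}-\xi_{b'})$ is onto, and so is $L_\tau$ for small $\tau$.

Otherwise $|u'|<|u|$. Exchanging $u'$ and $v'$ only changes a sign, so assume $a'=a$ and $b'=b$. For $y,z\in\mathbb R^n$, substitute

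$$\xi_c=\mathbf 1_{c=a}\,z+\tau^{-|u'|}(\tau X_c-I)y .$$

By (7),

$$L_\tau\xi=\big(z+O(\tau)z+\tau^{|u|-|u'|}(X_u-X_v)y,\ \ z+O(\tau)z+(X_{u'}-X_{v'})y\big).$$

As $\tau\to0$, this linear map of $(y,z)$ tends to $(z,\ z+(X_{u'}-X_{v'})y)$, which is invertible. Hence $L_\tau$ is onto for small $\tau$. □

*Full proof of Theorem 1.* Fix three distinct words of equal length. Let $n$ be even and $\sigma\in\{1,2\}$. The conclusions of Lemmas 2 and 3 are Zariski-open conditions. We can therefore choose a symmetric $X$ such that Lemma 3 holds for both $(w_i)$ and $(\bar w_i)$, and $X_{w_1}-X_{w_2}$ is invertible.

Applying Lemma 3 to each of the $\sigma$ columns shows that the upper-right part of (8) is onto. It has rank $3n\sigma$.

In the general class, the lower-left part is also onto and uses separate variables. So (8) has rank $6n\sigma$.

In the symmetric class, vary only $\dot P_{21}$ and $\dot R_{21}$. The upper-right outputs then vanish. The map $(\dot P_{21},\dot R_{21})\mapsto(\dot R_{21}+\dot P_{21}X_{w_i})_i$ is injective because $X_{w_1}-X_{w_2}$ is invertible. So (8) has rank at least $3n\sigma+2n\sigma$.

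In both classes, $(\ast)$ gives $\delta_{n+\sigma}\ge\delta_n+(4+2\kappa)n\sigma$. Start from $\delta_0=0$ and reach $d$ by steps of size two, followed by one step of size one if $d$ is odd. Summing over the steps, $d^2=\sum(2n\sigma+\sigma^2)$ and $\sum\sigma^2\le2d$. Therefore

$$\delta_d\ge(2+\kappa)(d^2-2d)\ge(2+\kappa)d^2-6d .$$

Three paths from $T$ to $T'$ give a factorization as in Lemma 1, with $U=T'$ and $V=T^{-1}$. Their total cost is at least $(\kappa d^2-6d)/r^2\ge3\theta$. They cannot all be cheap. Summing over the $N^2$ pairs of end bases gives the second claim. □

### A.4 SEPARATED WORDS

Call $j$ words of equal length *separated* if they can be written $w_i=pv_iq$ with $|v_i|\ge2$, in such a way that the $2j$ leftmost and rightmost letters of $v_1,\dots,v_j$ are all different.

**Lemma 4** (Separated paths)**.** *For generic $\mathcal A$ in either class, paths for $j$ separated words from a common $T$ to a common $T'$ have total cost at least $(j-2)m^2-jm$.*

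*Proof.* Absorb $A_p^{-1}$ and $A_q^{-1}$ into the two end matrices. This gives a factorization of $(A_{v_i})_i$ with the same updates. Let $a_i$ and $b_i$ be the leftmost and rightmost letters of $v_i$.

Apply (8) to the words $v_i$ with $\sigma=1$, $X=0$, $\dot P=\dot R=0$ and $\eta_c=\xi_c^\top$. The outputs are $(\xi_{a_i},\xi_{b_i}^\top)_{i\le j}$. The letters are distinct, so this map has rank $2jn$. By $(\ast)$, $\delta_d\ge\sum_{n<d}2jn=jd(d-1)$. Lemma 1 now bounds the cost below by $((j-2)d^2-jd)/r^2\ge(j-2)m^2-jm$. □

## B LOWER BOUNDS PER STEP

Throughout, divide time into epochs of length $\ell$. A lower bound on the expected cost of every epoch, divided by $\ell$, is a lower bound on (2).

### B.1 THE LOWER BOUND IN THEOREM 2

Take $\ell=\lceil2\log_kN\rceil+2\le3\Lambda$. By Theorem 1, an epoch has a cheap path within the atlas with probability at most $2N^2/k^\ell\le1/2$.

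If $m\ge24$, then $\theta\ge m^2/12$, so $C_N^{\rm off}\ge m^2/(24\ell)\ge m^2/(72\Lambda)$. If $m<24$, the same inequality follows from $C_N^{\rm off}\ge m$. Thus

$$C_N^{\rm off}\ge\max\Big\{m,\frac{m^2}{72\Lambda}\Big\}\ge\frac1{73}\Big(m+\frac{m^2}\Lambda\Big).\qquad\square$$

### B.2 ERGODIC SOURCES

Let $\nu=1$ for online rules and $\nu=2$ for offline rules. Fix $\varepsilon>0$ and take $\ell=\lceil(1+\varepsilon)\nu\log N/h\rceil$.

For an online rule, the past determines the basis at the start of an epoch. So in both cases Theorem 1 gives a set $S$ of at most $2N^\nu$ words, determined by the past, such that the epoch costs at least $\theta$ unless its word $w$ lies in $S$.

The quantity $-\log\Pr(w\mid\text{past})$ is the sum over the epoch of $-\log\Pr(a_t\mid a_{t-1},a_{t-2},\dots)$. These terms form a stationary ergodic sequence with mean $h$. By the ergodic theorem, $\Pr(w\mid\text{past})\le2^{-h\ell/(1+\varepsilon/2)}$ with probability $1-o(1)$. Hence

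$$\Pr(w\in S)\le o(1)+2N^\nu\,2^{-h\ell/(1+\varepsilon/2)}=o(1).$$

By stationarity the estimate is the same in every epoch. The cost per step is at least $(1-o(1))\theta/\ell$. Letting $\varepsilon\to0$ proves the lower bound in (5) with $\gamma=\kappa/3$. □

### B.3 THE SHARPER CONSTANT

Let $\mathrm{pal}(w)$ be the largest $s$ such that $w$ contains a palindrome of length $2s$ as a subsequence.

**Lemma 5** (Selecting separated words)**.** *If $\mathcal W\subseteq[k]^\ell$ contains no $j$ separated words, then*

$$\sum_{w\in\mathcal W}k^{-\mathrm{pal}(w)}\le k\,(4j)^\ell .$$

*Proof.* Put $K=4j$ and give a word $v$ the weight $K^{-|v|}k^{-\mathrm{pal}(v)}$. Let $\Phi(p,q)$ be the total weight of the words $v$ with $pvq\in\mathcal W$. Choose $(p,q)$ maximizing $\Phi$.

If the inequality fails, then $\Phi(p,q)\ge\Phi(\varnothing,\varnothing)>k$. The middle words $v$ therefore have length at least two. Draw one of them with probability proportional to its weight.

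Deleting a letter does not increase $\mathrm{pal}$. So $v$ starts with a given letter $a$ with probability at most $\Phi(pa,q)/(K\Phi(p,q))\le1/K$. The same bound holds for its rightmost letter.

Since $\mathrm{pal}(aya)\ge\mathrm{pal}(y)+1$, the two end letters of $v$ coincide with probability at most

$$\sum_{a\in[k]}\frac{\Phi(pa,aq)}{K^2k\,\Phi(p,q)}\le\frac1{K^2}.$$

Suppose fewer than $j$ middle words have been chosen, with all their end letters different. They use at most $2(j-1)$ letters. A random $v$ fails to contribute two new, distinct end letters with probability at most $4(j-1)/K+K^{-2}<1$. We can thus continue until there are $j$ words, a contradiction. □

*Proof of (6).* Put $\beta=2/\sqrt k+\log_k(4j)$. We may assume $\beta<1$, since otherwise there is nothing to prove. Call a word of length $\ell$ *regular* if $\mathrm{pal}(w)\le2\ell/\sqrt k$. With $s=\lfloor2\ell/\sqrt k\rfloor+1$, a uniform word fails to be regular with probability at most

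$$\binom{\ell}{2s}k^{-s}\le\Big(\frac{e\ell}{2s\sqrt k}\Big)^{2s}\le(e/4)^{2s},$$

which tends to zero as $\ell\to\infty$.

Fix $T,T'$. By Lemma 4, the words having a path from $T$ to $T'$ of cost less than $\theta'=(1-2/j)m^2-m$ include no $j$ separated words. By Lemma 5, at most $k^{1+\beta\ell}$ of them are regular.

Take $\ell=\lceil(1+\varepsilon)\nu\log_kN/(1-\beta)\rceil$, with $\nu$ as in Appendix B.2. Given the past, at most $N^\nu$ pairs of end bases are possible. An epoch therefore costs less than $\theta'$ with probability at most

$$o(1)+N^\nu k^{1-(1-\beta)\ell}=o(1).$$

The cost per step is at least $(1-o(1))\theta'/\ell$. Letting $\varepsilon\to0$ gives (6). □

## C CONSTRUCTIONS

### C.1 THE UPPER BOUND IN THEOREM 2

Let $L=\lfloor\frac12\log_kN\rfloor$. If $L=0$, then $\Lambda<3$ and the single basis $I$ suffices. Assume $L\ge1$.

Split the units into $L$ consecutive groups, possibly empty, of size at most $\lceil m/L\rceil$. For a word $u$ of length $L$ and $0\le i\le L$, let $S_i(u)$ agree with $A_u$ on the rows of the first $i$ groups and with $I$ on the other rows. Then $S_0(u)=I$ and $S_L(u)=A_u$. Each $\det S_i(u)$ is a polynomial in $\mathcal A$ that equals $1$ when all actions are the identity. Hence all $S_i(u)$ are invertible for generic $\mathcal A$.

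Use epochs of length $L$. The state of the automaton is $(u,v)$, where $u$ is the word of the previous epoch and $v$ is the part of the current epoch already seen. For the first epoch, $u$ is an arbitrary fixed word. The basis is

$$T(u,v)=A_vA_uS_{|v|}(u)^{-1}.$$

When $|v|=L$ this equals $A_v=T(v,\varnothing)$, so consecutive epochs fit together. There are $k^L\sum_{i<L}k^i\le k^{2L}\le N$ states.

With $i=|v|$, the update for action $a$ is

$$T(u,av)^{-1}A_aT(u,v)=S_{i+1}(u)S_i(u)^{-1}=I+\big(S_{i+1}(u)-S_i(u)\big)S_i(u)^{-1}.$$

It differs from $I$ only in the rows of one group. Its cost is at most $m+m\lceil m/L\rceil\le2m+m^2/L$. Since $\Lambda<2L+3\le5L$, the bound (4) follows. For $L=m$ the cost is at most $2m$. □

### C.2 THE UPPER BOUNDS IN THEOREM 3

We use the Shannon–McMillan theorem (Cover & Thomas, 2006). For each $\varepsilon'>0$ there are sets of at most $2^{(h+\varepsilon')\ell}$ words of length $\ell$ whose probability tends to one as $\ell\to\infty$.

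Fix $\varepsilon\in(0,1)$ and put $\ell=\lfloor(1-\varepsilon)\log N/h\rfloor$ and $\ell_0=\lfloor\frac12\log_kN\rfloor$. Then $\ell/\ell_0=O(1)$. There is a set $\mathcal G\subseteq[k]^\ell$ of probability $1-o(1)$ with $|\mathcal G|\le N^{1-\varepsilon/2}$.

Call a word *stored* if it is a contiguous subword of a word in $\mathcal G$, or has length at most $\ell_0$. The atlas consists of $A_u^{\pm1}$ for all stored $u$. For large $N$ its size is at most

$$2\big((\ell+1)^2N^{1-\varepsilon/2}+2\sqrt N\big)\le N .$$

**Online rule.** Use epochs of length $\ell$, each starting in the basis $I$. Suppose the basis is $A_u$ and action $a$ arrives. If $au$ is stored and this is not the last step of the epoch, move to $A_{au}$. By (3), this costs $m$. Otherwise reset to the basis $I$, at cost at most $m^2$.

An epoch whose word lies in $\mathcal G$ has one reset. Any epoch has at most $\ell/\ell_0+1=O(1)$ resets. The expected cost per step is therefore at most $m+(1+o(1))m^2/\ell$.

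**Offline rule.** Use epochs of length $2\ell$, and write the word of an epoch as $w''w'$ with $|w'|=|w''|=\ell$. With probability $1-o(1)$ both halves lie in $\mathcal G$. In that case start at $A_{w'}^{-1}$ and follow the identity updates (3) through $I$. Otherwise start at $I$, follow the first identity in (3), and reset every $\ell_0$ steps.

In either case, the last step of the epoch moves directly to the starting basis of the next epoch, at cost at most $m^2$. The expected cost per step is at most $m+(1+o(1))m^2/(2\ell)$.

Because $\log N=o(m)$, the term $m$ is negligible in both bounds. Letting $\varepsilon\to0$ completes the proof of Theorem 3. □

## D ORTHONORMAL ATLASES

**Lemma 6** (Squares in one basis)**.** *Let $\mathcal A$ be a generic symmetric family, $Q\in O(d)$ and $J\subseteq[k]$. Suppose that for each $a\in J$, the matrix $Q^\top A_a^2Q$ equals $M_a^\top M_a$ or $M_aM_a^\top$. Then*

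$$\sum_{a\in J}\mathrm{bnnz}(M_a)\ge(|J|-1)\,m^2/2 .$$

*Proof.* Fix $J$, the choices between the two products, and supports of total size $B<(|J|-1)m^2/2$. The resulting tuples $(A_a^2)_{a\in J}$ lie in the image of a smooth map from a manifold of dimension

$$r^2B+\frac{d(d-1)}2<|J|\,\frac{d(d+1)}2 .$$

They therefore form a null subset of $\mathrm{Sym}_d(\mathbb R)^J$.

Squaring is a local diffeomorphism of $\mathrm{Sym}_d(\mathbb R)$ outside the null set where $\lambda_i+\lambda_{i'}=0$ for some eigenvalues, allowing $i=i'$. So preimages of null sets under squaring are null. There are finitely many choices to exclude. □

*Full proof of Theorem 4.* For an online rule, condition on the past and let $Q$ be the current basis. Each possible next action $a$ determines an update $M_a=Q_a^\top A_aQ$ with $Q_a\in O(d)$, so $M_a^\top M_a=Q^\top A_a^2Q$. Lemma 6 with $J=[k]$ shows that the expected cost is at least $(k-1)m^2/(2k)$.

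For an offline rule, consider two consecutive steps with different actions $a,b$, and let $Q$ be the basis between them. The first update satisfies $MM^\top=Q^\top A_a^2Q$. The second satisfies $M'^\top M'=Q^\top A_b^2Q$. By Lemma 6 they cost at least $m^2/2$ together. Consecutive actions differ with probability $1-1/k$, which gives the offline bound.

For the upper bound, let $L=\lfloor\log_kN\rfloor$. For each word $u$ with $|u|<L$, fix a QR factorization $A_u=Q_uR_u$, with $Q_\varnothing=I$. This uses fewer than $k^L\le N$ bases. In each epoch of length $L$, use the basis $Q_u$ after the partial word $u$, and return to $I$ at the last step.

The first $L-1$ updates are $Q_{au}^\top A_aQ_u=R_{au}R_u^{-1}$. They are upper triangular and cost at most $m(m+1)/2$ each. The last update costs at most $m^2$. The average is at most $m(m+1)/2+m^2/(2L)$. □
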